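# Deep Statistical Solvers of Minimal Latent Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Statistical Solvers (DSS) are message-passing networks for optimization problems on graphs. Donon et al. proved that $\Delta+2$ updates make them universal approximators of continuous equivariant functions on compact, permutation-invariant sets of connected graphs with diameter at most $\Delta$ and distinct node inputs. Their theorem gives no bound on the latent dimension $d$. With the same hypotheses, architecture and depth, we show that $d=\max(N+1,d_U)$ suffices at every accuracy. Here $N$ is the integer part of the upper box dimension of the set of inputs, and $d_U$ is the output dimension per node. This halves the $2N+1$ given by the usual embedding arguments. For $\Delta\ge2$, $N\ge1$ and $d_U\le N+1$, the depth $\Delta+2$ is optimal in the worst case, and so is the dimension $N+1$ at that depth. For narrower networks, we prove that depth $\Delta+(2N+1)/d$ is necessary in the worst case. Depth $\Delta+2+O(\lambda N/d)$ is sufficient, where $\lambda=\log_2(2+\min(\Delta,N/d))$, provided $d$ exceeds a constant multiple of $\lambda$ and of the node input and output dimensions. As in the original theorem, the sizes of the neural blocks are unrestricted.

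## 1 Introduction

Problems in physics and engineering often come in families. The mesh or grid may be very large, while only a few geometric or loading parameters change between instances. Donon et al. [1] proposed to solve a whole family with one Graph Neural Network (GNN), the Deep Statistical Solver. Its main hyperparameters are the number $k$ of updates and the dimension $d$ of the states that nodes store and exchange. Building on [2], they proved that $k=\Delta+2$ gives universality on graphs of diameter at most $\Delta$ with separated node inputs. Their proof runs more and more networks in parallel as the accuracy improves, so it leaves $d$ uncontrolled. Related results cover computability with unique identifiers and unbounded width [3], approximation up to Weisfeiler–Leman equivalence [4], and approximation in probability with random features and a global readout [5].

Bounds on the latent dimension have mostly come from injectivity. For discrete features, one coordinate per node gives the full separation power of message passing [6, 7]. For continuous features, the closest results to ours are those of Dym and Gortler [8], Amir et al. [6] and Hordan et al. [9, 10]. On a sufficiently regular domain of intrinsic dimension $N$, they make aggregations injective with $2N+1$ generic channels. The same count appears in recent work [11]. Lower bounds on depth times width are known at finite precision [3, 12], and topological lower bounds are known for sum-pooling over sets [13].

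Our first contribution is that, under the hypotheses of [1], latent dimension $\max(N+1,d_U)$ gives universality at depth $\Delta+2$. Individual updates cannot always be injective in this dimension, and the proof shows that the network recovers from the information they lose. Our second contribution concerns $d\le N$. Above a small minimal width, an additional depth of order $N/d$, times a logarithm, restores universality. These bounds involve neither the accuracy nor the number of nodes. Our third contribution is a worst-case lower bound that holds at infinite precision. It matches the first result exactly when $d_U\le N+1$, and the second up to a constant and the logarithm.

Section 2 fixes the notations and the question, and Section 3 recalls the architecture. Section 4 states the two approximation theorems, and Section 5 the lower bound. Section 6 lists what remains open. Complete proofs are in the appendices.

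## 2 Definitions and Problem Statement

### 2.1 Notations and Definitions

**Interaction Graphs** We use the setting of [1]. An Interaction Graph $G=(n,A,B)$ has nodes $[n]=\{1,\dots,n\}$, weights $A_{ij}\in\mathbb R^{d_A}$ and external inputs $B_i\in\mathbb R^{d_B}$. Two distinct nodes are neighbors if $A_{ij}\neq0$ or $A_{ji}\ne0$. Distances and diameters refer to this undirected graph. We write $\mathcal N(i)$ for the set of neighbors of $i$, and $\mathcal N[i]=\mathcal N(i)\cup\{i\}$. Graphs of a given size form a Euclidean space, and different sizes form different components.

**Equivariance** A permutation $\sigma$ of $[n]$ relabels a graph $G$ as $\sigma\star G$, and acts likewise on states $U\in(\mathbb R^{d_U})^n$. A map $f$ from graphs to states is equivariant if $f(\sigma\star G)=\sigma\star f(G)$. The continuous equivariant maps on a set $K$ form the space $\mathcal C_{eq}(K)$.

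**Dimension** For a bounded set $X$, let $\nu_X(\epsilon)$ be the least number of balls of radius $\epsilon$ that cover it. Its upper box dimension is
$$\dim X=\limsup_{\epsilon\to0}\frac{\log \nu_X(\epsilon)}{\log(1/\epsilon)} .$$
Taking closures preserves it, and Lipschitz maps do not increase it. The dimension of a finite union is the largest dimension of its parts, and $\dim(X\times X)\le2\dim X$.

### 2.2 Problem Statement

**Hypotheses over the support** Let $K$ be the support of the distribution of problem instances. We call $K$ *admissible* if it satisfies the four hypotheses of [1]:

- $K$ is stable under permutations of the nodes;
- $K$ is compact;
- every graph in $K$ is connected;
- for some $\delta>0$, every graph in $K$ satisfies $\|B_i-B_j\|\ge\delta$ for all $i\ne j$.

Throughout, $\bar n$ bounds the sizes of the graphs in $K$, the integer $\Delta\ge1$ bounds their diameters, and
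$$N=\lfloor\dim K\rfloor .$$

**The approximation goal** A class of solvers is *universal on $K$* if every $f\in\mathcal C_{eq}(K)$ is a uniform limit on $K$ of members of the class. We ask which depths and latent dimensions guarantee universality, given $\Delta$ and $N$.

## 3 Deep Statistical Solver Architecture

**Message passing** The architecture is that of [1]. Each node has a latent state $H_i^t\in\mathbb R^d$, with $H_i^0=0$. For $t=1,\dots,k$, node $i$ computes three messages in $\mathbb R^d$:
$$\phi^t_{\to,i}=\sum_{j\in\mathcal N(i)}\Phi^t_\to(H_i^{t-1},A_{ij},H_j^{t-1}),\qquad \phi^t_{\leftarrow,i}=\sum_{j\in\mathcal N(i)}\Phi^t_\leftarrow(H_i^{t-1},A_{ji},H_j^{t-1}),\qquad \phi^t_{\circ,i}=\Phi^t_\circ(H_i^{t-1},A_{ii}).\tag{1}$$
It then updates its state:
$$z_i^t=(H_i^{t-1},B_i,\phi^t_{\to,i},\phi^t_{\leftarrow,i},\phi^t_{\circ,i}),\qquad H_i^t=H_i^{t-1}+\Psi^t(z_i^t).\tag{2}$$

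**Decoding** The output at node $i$ is $\Xi(H_i^k)\in\mathbb R^{d_U}$. Only the last state is read, so $d$ limits memory as well as communication.

**Hypothesis space** Let $\mathcal H(k,d)$ be the set of these solvers in which the blocks $\Phi,\Psi,\Xi$ are neural networks of arbitrary size. We only use that such networks are continuous and approximate every continuous map uniformly on compact sets. One hidden layer with a continuous non-polynomial activation is enough [14].

**Property 1.** *Let $K$ be admissible. A DSS of depth $k$ and latent dimension $d$ with arbitrary continuous blocks is a uniform limit on $K$ of members of $\mathcal H(k,d)$.*

The proof is in Appendix A. Since one can add idle updates and idle coordinates, universality is preserved when $k$ or $d$ increases.

## 4 Narrow Deep Statistical Solvers are Universal Approximators

**Theorem 1.** *Let $K$ be admissible. If*
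$$k\ge\Delta+2\qquad\text{and}\qquad d\ge\max(N+1,\,d_U),$$
*then $\mathcal H(k,d)$ is universal on $K$.*

*Moreover, for $k=\Delta+2$, all blocks except $\Psi^k$ can be fixed to polynomials in such a way that every $f\in\mathcal C_{eq}(K)$ is represented exactly by some continuous choice of $\Psi^k$.*

**Sketch of the proof** (details in Appendix B.2) Draw the blocks at random and run the network on two graphs. A *collision* occurs when a node of each graph obtains the same result from different data. A collision imposes $d$ equations, and pairs of graphs form a set of dimension less than $2d$. Apart from the first messages, a pair therefore has at most one collision in the entire computation. One collision delays information by at most one update. So if it hides a difference from the output node, the entries of one graph must all be zero or appear among those of the other. Such pairs form a set of dimension less than $d$, on which no collision occurs at all.

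When $d\le N$, a latent state can no longer be expected to describe the instance. Depth compensates for this.

**Theorem 2.** *Let $K$ be admissible. There are an absolute constant $C$, and constants $C_L$ depending only on $L$, such that $\mathcal H(k,d)$ is universal on $K$ in each of the following cases.*

*(a) With $\lambda=\log_2\big(2+\min(\Delta,N/d)\big)$,*
$$d\ge C\,(d_B+d_U+\lambda)\qquad\text{and}\qquad k\ge\Delta+2+C\lambda\,\frac Nd .$$

*(b) For some integer $L\ge1$,*
$$d\ge d_B+d_U+3L+3\qquad\text{and}\qquad k\ge\Delta+2+C_L\,N^{1+1/L}.$$

**Sketch of the proof** (details in Appendix B.3) We alternate two operations. *Mixing* stores data of dimension $m$, using $w$ coordinates per node, so that it can be read from any ball of radius $O(1+m/w)$. *Rounding* replaces data of dimension $m$ by several approximate copies whose dimensions add up to at most $m$. Iterating gives a tree of copies, stored in smaller and smaller balls. At each leaf of the tree, a single node can cast a vote for its own output. There are at least $2N+1$ leaves, and at most $N$ of them fail on any instance. A continuous majority rule reads the votes one by one. All levels of the tree run concurrently, and their number is the source of the logarithm.

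**Corollary 1.** *Let $K$ be admissible, and let $\ell(U,G)$ be a permutation-invariant loss that has, for each $G\in K$, a unique minimizer $U^*(G)$, continuous in $G$. If $(k,d)$ satisfies the conditions of Theorem 1 or Theorem 2, then $U^*$ is a uniform limit on $K$ of solvers in $\mathcal H(k,d)$.*

**Discussion** Suppose that an admissible $K$ is covered by finitely many Lipschitz images of $[0,1]^p$, that is, the instances depend on $p$ parameters. Then $d=\max(p+1,d_U)$ suffices at depth $\Delta+2$, however many nodes there are.

Several ingredients are borrowed. The general position argument for box dimension follows Sauer, Yorke and Casdagli [15], and its use for graph networks is in the spirit of [6, 8, 9]. Mixing is a nonlinear relative of random network coding [16]. Using $2N+1$ shifted grids, of which at most $N$ fail, goes back to Kolmogorov [17] and Ostrand [18]. The multiscale schedule resembles the tape simulation of Hennie and Stearns [19], and the vote is a continuous analogue of that of Boyer and Moore [20].

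## 5 Lower Bounds

**Theorem 3.** *Let $\Delta\ge2$ and $N\ge1$, and let $d_A,d_B,d_U$ be arbitrary. There are an admissible $K$ of dimension $N$, made of graphs of diameter $\Delta$, and a map $f\in\mathcal C_{eq}(K)$ with entries in $[0,1]$, with the following property. If a DSS with continuous blocks approximates $f$ with uniform error less than $1/2$, then*
$$k\ge\Delta+2\qquad\text{and}\qquad d\,(k-\Delta)\ge2N+1 .$$

**Sketch of the proof** (details in Appendix B.5) We use a tree in which all the information crosses one node, and only $k-\Delta$ states of that node are both informative and early enough to matter. The instances are parameterized by an $N$-dimensional complex that, by the van Kampen–Flores theorem, cannot be encoded even approximately in $\mathbb R^{2N}$. The tree is an elongated version of the Two-Radius graph of Mishayev et al. [12], who apply a bit count to the states of its central node.

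At $k=\Delta+2$, the second inequality reads $d\ge N+1$. Together with Theorem 1, this gives an exact threshold.

**Corollary 2.** *Let $\Delta\ge2$, $N\ge1$ and $d_U\le N+1$. The class $\mathcal H(\Delta+2,d)$ is universal on all admissible supports with parameters $\Delta$ and $N$ if and only if $d\ge N+1$. At smaller depth, no latent dimension has this property.*

## 6 Conclusions and Future Work

At depth $\Delta+2$, the worst-case latent dimension of a universal DSS is $N+1$, under the conditions of Corollary 2. For $d\le N$ in the range of Theorem 2(a) and $\Delta\ge2$, the worst-case depth beyond $\Delta$ lies between $(2N+1)/d$ and $O(\lambda N/d)$. These bounds have the same order when either $\Delta$ or $N/d$ is bounded. We do not know whether the factor $\lambda$ is needed in general.

The results concern expressivity in exact arithmetic. They do not bound the sizes or the Lipschitz constants of the blocks, and they say nothing about training.

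## Broader Impact

This work is theoretical. It shows that certain solvers exist, and should not be read as certifying a trained solver for use on critical infrastructure.

## A Underlying Graph Structure

Neighborhoods change when a weight vanishes, so a DSS need not be continuous on $K$. We handle this by treating the neighborhood structure as discrete data.

For each undirected graph $\Gamma$ underlying some member of $K$, take the closure of the set of members with that underlying graph. Let $\tilde K$ be the disjoint union of these finitely many compact subsets of $K$. On the piece indexed by $\Gamma$, neighborhoods and distances are always those of $\Gamma$, and $A_{ij}=0$ for $j\notin\mathcal N[i]$.

The set $\tilde K$ is compact, $\dim\tilde K=\dim K$, and each $\Gamma$ is connected with diameter at most $\Delta$. Every $f\in\mathcal C_{eq}(K)$ is continuous on $\tilde K$, and so is every quantity computed by a DSS with continuous blocks. Each member of $K$ appears in $\tilde K$ with its true neighborhoods. It is therefore enough to approximate on $\tilde K$.

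*Proof of Property 1.* On $\tilde K$, the arguments of each block range over a compact set. Choose neural networks converging uniformly to the block on the closed 1-neighborhood of that set, where the block is uniformly continuous. By induction on the order of evaluation, all intermediate quantities converge uniformly on $\tilde K$, and so does the output. ∎

## B Mathematical proofs

### B.1 General position

**Lemma 1.** *Let $Z$ be a bounded subset of a Euclidean space. Let $\omega_1,\dots,\omega_S$ be independent random vectors, each uniform on a cube. Consider*
$$E_s(z,\omega)=\Lambda_s\,\omega_s+a_s\in\mathbb R^{c_s},\qquad s=1,\dots,S,$$
*where the matrix $\Lambda_s$ and the vector $a_s$ are polynomial in $(z,\omega_1,\dots,\omega_{s-1})$. If $\dim Z<c:=\sum_sc_s$, then almost surely there is no $z\in Z$ at which all $\Lambda_s$ are surjective and all $E_s$ vanish.*

*Proof.* We may assume that $Z$ is compact. Indices with $c_s=0$ impose no condition. Fix $\kappa>0$, and consider the event that at some $z\in Z$ every $E_s$ vanishes and every $\Lambda_s$ has $c_s$-th singular value at least $2\kappa$.

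Take $c'$ with $\dim Z<c'<c$, and cover $Z$ by $O(\epsilon^{-c'})$ balls of radius $\epsilon$ centered in $Z$. Polynomials are Lipschitz on bounded sets. So for small $\epsilon$, the event implies that at one of the centers, for every $s$, we have $\|E_s\|=O(\epsilon)$ and the singular value is at least $\kappa$.

Fix a center and condition on $\omega_1,\dots,\omega_{s-1}$. The requirement of index $s$ confines $\omega_s$ to an $O(\epsilon/\kappa)$-neighborhood of an affine subspace of codimension $c_s$. It thus has conditional probability $O(\epsilon^{c_s})$, uniformly in the center and the conditioning. The event has probability $O(\epsilon^{c-c'})$, hence zero. A union over $\kappa=1,\frac12,\frac13,\dots$ finishes the proof. ∎

A *random block* is a polynomial map of degree at most $2\bar n^2$ whose coefficients are independent and uniform on an interval. By polynomial interpolation, its values at up to $2\bar n^2$ distinct points depend surjectively on its coefficients.

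Consider a computation on graphs that applies independent random blocks, with values in $\mathbb R^w$, in a fixed order. Assume that each block is evaluated at most $\bar n^2$ times. Assume also that, once $\Gamma$ is fixed, its arguments are polynomial in the input and in the outputs of earlier blocks. A *relation* for a pair of inputs is an equality
$$\sum_{p\in S}P(p)=\sum_{p\in S'}P(p),\qquad S\ne S',\tag{3}$$
where $P$ is a block, and $S$ and $S'$ are the multisets of arguments of some of its evaluations on the first and on the second input. Relations are *disjoint* if any two that involve the same block have no argument in common.

**Lemma 2.** *Let $Z$ be a bounded set of pairs of inputs and $c$ a positive integer with $\dim Z<cw$. Almost surely, no pair in $Z$ has $c$ disjoint relations.*

*Proof.* There are finitely many ways to choose the two underlying graphs and the evaluations that enter $c$ equalities of the form (3). Fix one. Each equality consists of $w$ linear equations in the coefficients of its block.

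At a pair where these equalities are disjoint relations, the signed counting measures $S-S'$ attached to a given block are nonzero and have disjoint supports. By interpolation, the linear system for that block is surjective. Lemma 1 applies. ∎

### B.2 Proof of Theorem 1

Let $k=\Delta+2$, and note that $\dim K<d$. Take all message blocks to be random blocks. For $t<k$, let $H_i^t=P^t(z_i^t)$ with $P^t$ a random block. This has the form (2), because $H_i^{t-1}$ is part of $z_i^t$.

Consider $G,G'\in\tilde K$, with primes marking the quantities computed on $G'$. Let $j$ be a node of $G$, $j'$ a node of $G'$, and $1\le t\le k$.

- The two nodes *agree at time $t$* if $z_j^t=z_{j'}'^{\,t}$ and each of the three messages in (1) has the same multiset of arguments at $j$ and at $j'$.
- The triple $(j,j',t)$ is a *message collision* if $z_j^t=z_{j'}'^{\,t}$ but the nodes do not agree.
- It is an *update collision* if $t<k$, $z_j^t\neq z_{j'}'^{\,t}$ and $H_j^t=H_{j'}'^{\,t}$.

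Every collision yields a relation. We call a collision *proper* unless it is a message collision at time 1. Two facts follow from the definitions.

**(F1)** If $z_j^t=z_{j'}'^{\,t}$, or if $t<k$ and $H_j^t=H_{j'}'^{\,t}$, then $j$ and $j'$ agree at time $t$ or $(j,j',t)$ is a collision.

**(F2)** If $j$ and $j'$ agree at time $t$, then $H_j^{t-1}=H_{j'}'^{\,t-1}$, $B_j=B'_{j'}$ and $A_{jj}=A'_{j'j'}$. Moreover, there is a bijection $l\mapsto l'$ from $\mathcal N(j)$ to $\mathcal N(j')$ with $A_{jl}=A'_{j'l'}$ and $H_l^{t-1}=H_{l'}'^{\,t-1}$.

Let $Z_0$ be the set of pairs $(G,G')$ such that every scalar entry of $G'$ is zero or equals a scalar entry of $G$. It is covered by finitely many linear images of pieces of $\tilde K$, so $\dim Z_0<d$. Also $\dim(\tilde K\times\tilde K)<2d$. By Lemma 2, we can fix the blocks so that

**(G1)** no pair in $Z_0$ has a collision;

**(G2)** no pair has two disjoint relations.

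**Lemma 3.** *A pair that has a proper collision has no other collision.*

*Proof.* Distinct nodes of one graph have distinct $z^t$, since their external inputs differ. As $(G,G)\in Z_0$, (G1) shows that the states $H_j^t$ of one graph are pairwise distinct for $1\le t<k$.

Suppose that a pair has a proper collision and a second collision, and choose a relation for each. By (G2), they involve the same block. The two collisions $(j,j',t)\ne(l,l',t)$ are then of the same kind, and both are proper.

Put $u=t$ for update collisions and $u=t-1$ for message collisions, so that $1\le u<k$. Then $H_j^u=H_{j'}'^{\,u}$ and $H_l^u=H_{l'}'^{\,u}$. These two common values differ, since otherwise $j=l$ and $j'=l'$. For update collisions, the arguments of the two relations therefore have different images under $P^t$. For message collisions, they have different first components. In both cases the relations are disjoint, which contradicts (G2). ∎

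**Lemma 4.** *If $z_i^k=z_{i'}'^{\,k}$, then the pair $(G,G')$ has no proper collision.*

*Proof.* Suppose it has one. By Lemma 3, this is its only collision. Let $v_0=i',v_1,v_2,\dots$ be a shortest path in $G'$, so that its length is at most $\Delta=k-2$. We show by induction on $a$ that one of the following holds:

- $(\alpha_a)$: $v_a$ agrees with a node of $G$ at time $k-a$;
- $(\beta_a)$: $v_a$ agrees with a node of $G$ at time $k-a-1$, and the collision occurs at a time at least $k-a$.

If $(\alpha_0)$ fails, then $(i,i',k)$ is the collision, by (F1). The states of $i$ and $i'$ at time $k-1$ are equal, being part of $z^k$. So (F1) gives $(\beta_0)$.

If $(\beta_{a-1})$ holds, there is no collision at time $k-a-1\ge1$. Then (F2) and (F1) give $(\beta_a)$.

If $(\alpha_{a-1})$ holds, let $j$ agree with $v_{a-1}$ at time $k-a+1$. By (F2), some neighbor $l$ of $j$ has the same state as $v_a$ at time $k-a$. This gives $(\alpha_a)$, unless $(l,v_a,k-a)$ is the collision. In that case $(j,v_{a-1},k-a)$ is not a collision, so $j$ and $v_{a-1}$ also agree at time $k-a$, by (F2) and (F1). One more use of (F2) and (F1) gives $(\beta_a)$.

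Every node of $G'$ thus agrees with a node of $G$ at some time. By (F2), $(G,G')\in Z_0$, which contradicts (G1). ∎

*Proof of Theorem 1.* Suppose that $z_i^k=z_{i'}'^{\,k}$. By Lemma 4, (F1) and (F2), every node $j$ at distance $a$ from $i$ agrees with a node $\pi(j)$ of $G'$ at time $k-a\ge2$. The node $\pi(j)$ is the only one with external input $B_j$. Exchanging the two graphs shows that $\pi$ is a bijection, and $\pi(i)=i'$.

The neighbors $l$ and $l'$ matched by (F2) have equal states at time $k-a-1\ge1$. There is no update collision, so $B_l=B'_{l'}$ and $l'=\pi(l)$. Hence $G'=\pi\star G$, and $f(G)_i=f(G')_{i'}$ for every $f\in\mathcal C_{eq}(K)$.

We can therefore write $f(G)_i=g(z_i^k)$ for some function $g$. The map $(G,i)\mapsto z_i^k$ is continuous on a compact space, so it is a quotient map onto its image, and $g$ is continuous on that image. Extend $g$ by Tietze's theorem. Since $d\ge d_U$, we can choose $\Psi^k$ so that $H_i^k=(g(z_i^k),0)$, and let $\Xi$ be the projection on the first $d_U$ coordinates. This represents $f$ exactly, and Property 1 gives universality. ∎

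### B.3 Proof of Theorem 2

We prove the following explicit statement, and deduce Theorem 2 from it at the end.

**Theorem 4.** *Let $K$ be admissible, and let $w,L\ge1$ and $b\ge2$ be integers. Put $s=\lceil(2N+1)/w\rceil$, and assume $b^L\ge\min(\Delta,s)$. Then $\mathcal H(k,d)$ is universal on $K$ whenever*
$$d\ge d_B+d_U+1+(3L+2)w\qquad\text{and}\qquad k\ge\Delta+7bs+12b^L .$$

**Labelled graphs and views** A *labelled graph* $Y=(\Gamma,A,x)$ consists of one of the graphs $\Gamma$ of Appendix A, weights $A_{jl}$ for $l\in\mathcal N[j]$, and pairwise distinct vector labels $x_j$. A *family* is a compact, possibly empty, set of labelled graphs with a common label dimension. When comparing two labelled graphs, we identify nodes that have the same label.

The *star* of $j$ is the set $\{(x_j,x_l,A_{jl}):l\in\mathcal N[j]\}$. The *view* $V_r(Y,i)$ consists of $x_i$ and the union of the stars of all nodes within distance $r$ of $i$.

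By induction on the radius, $V_r(Y,i)=V_r(Y',i')$ if and only if $x_i=x'_{i'}$ and every node within distance $r$ of $i$ in $Y$ occurs in $Y'$ with the same star. In particular, equality of views passes to smaller radii. For $r\ge\Delta$, it implies that $(Y,i)$ and $(Y',i')$ are isomorphic.

**Mixing** A *mixing* of width $w$ and length $T$ computes $y_j^0=0$ and
$$y_j^t=\sum_{l\in\mathcal N[j]}P^t(x_j,x_l,A_{jl},y_l^{t-1})\in\mathbb R^w,\qquad t=1,\dots,T,\tag{4}$$
with polynomial blocks $P^t$. Its result $\mathsf MY$ is $Y$ with each label $x_j$ replaced by $(x_j,y_j^T)$.

**Lemma 5.** *Let $X$ be a family, and let $R\ge0$ and $q\ge1$ be integers.*

*(i) If $\dim X<qw$, there is a mixing of width $w$ and length $R+4q$ such that, for all $Y,Y'\in X$,*
$$V_{2q}(\mathsf MY,i)=V_{2q}(\mathsf MY',i')\ \Longrightarrow\ V_R(Y,i)=V_R(Y',i').$$

*(ii) If $X$ is finite, there is a mixing of width 1 and length $R+1$ such that the same conclusion follows from the equality of the labels of $i$ in $\mathsf MY$ and of $i'$ in $\mathsf MY'$.*

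*Proof.* Use random blocks. Given $Y$ and $Y'$, a common node $j$, and $1\le t\le T$, call $(j,t)$ *matched* if $y_j^t$ is the same in both graphs. Call it *clean* if the sum (4) has the same set of arguments in both. If $(j,t)$ is clean, then $j$ has the same star in both graphs. If also $t\ge2$, then $(l,t-1)$ is matched for every $l\in\mathcal N[j]$.

A *collision* is now a pair $(j,t)$ that is matched but not clean. Distinct collisions give disjoint relations, because they have different blocks or different first arguments.

(i) Since $\dim(X\times X)<2qw$, Lemma 2 lets us fix the blocks so that every pair has at most $2q-1$ collisions. Assume that the views of radius $2q$ are equal. Every node of the ball of radius $2q$ around $i$ is then matched at time $T$, and has the same star in $Y$ and $Y'$. If this ball is the whole graph, we are done.

Otherwise the ball has at least $2q+1$ nodes, so one of them, $j$, is involved in no collision. By downward induction, $(j,t)$ is clean for all $1\le t\le T$.

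Let $u$ be within distance $R$ of $i$, and let $j=v_0,\dots,v_a=u$ be a shortest path in $Y$. Then $a\le R+2q$. For $\sigma=0,\dots,2q-1$, consider the sequence
$$(v_e,\;T-\sigma-e),\qquad e=0,\dots,a .$$
All these times are at least 1, and the $2q$ sequences are pairwise disjoint. One of them therefore contains no collision. Its first term is clean, so by induction all its terms are clean. Hence $u$ has the same star in both graphs.

(ii) Here $\dim(X\times X)<1$, so the blocks can be fixed with no collision at all. Starting from $(i,R+1)$, every node at distance $a\le R$ from $i$ is clean at time $R+1-a$. ∎

**Lemma 6 (Rounding).** *Let $X_0\subseteq\dots\subseteq X_{\bar m}$ be families with $\dim X_m<m+1$, and let $p\ge1$. For every small enough $\eta>0$, there are maps $\mathsf Q_1,\dots,\mathsf Q_p$ from $X_{\bar m}$ to labelled graphs such that:*

1. *$\mathsf Q_c$ keeps $\Gamma$, replaces $x_j$ by a continuous function of $x_j$, and replaces $A_{jl}$ by a continuous function of $(x_j,x_l,A_{jl})$. These functions depend only on $c$.*
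2. *$\mathsf Q_c$ changes each scalar entry by at most $\eta$.*
3. *For $Y\in X_m$, the graphs $\mathsf Q_1Y,\dots,\mathsf Q_pY$ have altogether at most $m$ scalar entries outside $\eta\mathbb Z$.*

*Proof.* By compactness, we can take $2\eta$ smaller than the sup-norm distance between any two labels of a graph in $X_{\bar m}$. Item 2 will then keep the labels distinct.

Take independent random blocks $\theta_c$ and $\vartheta_c$, with coefficients so small that their values on the arguments arising from $X_{\bar m}$ have sup norm at most $\eta/2$. The *shifted entries* of $Y$ are the scalar coordinates of all the vectors
$$x_j+\theta_c(x_j),\qquad A_{jl}+\vartheta_c(x_j,x_l),\qquad c\in[p],\ j\in[n],\ l\in\mathcal N[j].$$
Labels are distinct. So for each $Y$, the shifted entries form an affine function of the coefficients whose linear part is surjective.

Let $\Theta=\eta(\mathbb Z+\frac12)$. The shifted entries are bounded, so only finitely many points of $\Theta$ matter. Apply Lemma 1 on each piece of $X_m$, for each choice of $m+1$ entries and of their values in $\Theta$. This lets us fix the blocks so that, for every $m$, no $Y\in X_m$ has $m+1$ shifted entries in $\Theta$. By compactness, there is $\gamma\in(0,\eta/2)$ such that, for every $m$, no $Y\in X_m$ has $m+1$ shifted entries within distance $\gamma$ of $\Theta$.

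Let $\chi:\mathbb R\to\mathbb R$ round to the nearest point of $\eta\mathbb Z$ outside the $\gamma$-neighborhood of $\Theta$, and interpolate affinely inside it. It is continuous and moves points by at most $\eta/2$. Define $\mathsf Q_c$ by applying $\chi$ to the shifted entries of index $c$. ∎

**Lemma 7 (Voting).** *Let $\mathbb B\subset\mathbb R^{d_U}$ be a closed ball, $J\ge2N+1$ and $\epsilon_0>0$. There are $\epsilon>0$ and a continuous map $W:\mathbb R^{d_U+1}\times\mathbb B\to\mathbb R^{d_U+1}$ with the following property. Let $u,u_1,\dots,u_J\in\mathbb B$, with $\|u_c-u\|<\epsilon$ for all but at most $N$ indices $c$. Start from $0$ and apply $W(\cdot,u_1),\dots,W(\cdot,u_J)$ in turn. Then the first $d_U$ coordinates of the result are within $\epsilon_0$ of $u$.*

*Proof.* By exponentiating the last coordinate, identify $\mathbb R^{d_U+1}$ with the hyperbolic half-space $\{(a,\kappa):\kappa>0\}$. The starting point becomes $(0,1)$. Let $\iota_v$ be the inversion in the unit sphere centered at $(v,0)$, which is a hyperbolic isometry.

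Fix $\xi>0$. Define $W(\cdot,v)$ by applying $\iota_v$, multiplying the height by $e^\xi$, and applying $\iota_v$ again. This map is jointly continuous, and moves every point by hyperbolic distance $\xi$. The function
$$\beta(a,\kappa)=\log\frac{\|a-u\|^2+\kappa^2}{\kappa}$$
is minus the logarithm of the height of $\iota_u(a,\kappa)$. It is therefore 1-Lipschitz for the hyperbolic metric, and $W(\cdot,u)$ decreases it by exactly $\xi$.

Suppose first that all but at most $N$ votes equal $u$. Then $\beta$ decreases overall by at least $(J-2N)\xi\ge\xi$, so the final point satisfies
$$2\|a-u\|\le e^{\beta(a,\kappa)}\le(1+\|u\|^2)e^{-\xi}.$$
Choose $\xi$ so that this gives $\|a-u\|\le\epsilon_0/2$ for all $u\in\mathbb B$. The final value of $a$ is uniformly continuous in $(u_1,\dots,u_J)\in\mathbb B^J$, which provides $\epsilon$. ∎

*Proof of Theorem 4.* Fix $f\in\mathcal C_{eq}(K)$ and $\epsilon_0>0$. Let $\mathbb B$ be a closed ball containing all the values $f(G)_i$. The proof has four steps.

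**Step 1: a tree of tasks.** The root has $p=\lceil s/b^{L-1}\rceil$ children, which are tasks of height $L-1$. A task of height $h\ge1$ has $b$ children of height $h-1$. A task of height 0 has $w$ children, which are the leaves.

Let $\mu_v$ be the number of leaves in the subtree of $v$. Thus $\mu_v=wb^h$ at height $h$, and $\mu_v=1$ at a leaf. The total number of leaves is $J=pb^{L-1}w\ge2N+1$. Take $\epsilon$ and $W$ from Lemma 7.

**Step 2: the data of each task.** Going down the tree, we attach four objects to each task $v$:

- a continuous map $Y_v$ from $\tilde K$ to labelled graphs, which keeps $\Gamma$;
- a bounded function $\rho_v:\tilde K\to\{0,1,2,\dots\}$;
- a compact set $K_v\subseteq\tilde K$;
- a mixing $\mathsf M_v$.

They will satisfy, for every $m$,
$$\{\rho_v\le m\}\text{ is compact, and its image under }Y_v\text{ has dimension less than }m+1.\tag{5}$$
Put $r_v=2b^L$ at the root and $r_v=2b^h$ at height $h$. For every task $v$ that is not a leaf, and all $G,G'\in K_v$, we will also have
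$$V_{r_v}(\mathsf M_vY_v(G),i)=V_{r_v}(\mathsf M_vY_v(G'),i')\ \Longrightarrow\ \|f(G)_i-f(G')_{i'}\|<\epsilon.\tag{6}$$

*The root.* Take $Y_v(G)=(\Gamma,A,B)$, $\rho_v\equiv N$ and $K_v=\tilde K$, so that (5) holds. Since $\dim K<sw$, Lemma 5(i) with $q=s$ and $R=\Delta$ gives a mixing of length $\Delta+4s$. We have $r_v\ge2s$ or $r_v\ge\Delta$. In both cases, the premise of (6) makes $(G,i)$ and $(G',i')$ isomorphic, so (6) holds by equivariance.

*From a task to its children.* Suppose that $v$ has been constructed. Measure the distance between two views as the larger of the distance between their central labels and the Hausdorff distance between their sets of triples, both in sup norm.

The quadruples $(G,i,G',i')$ with $G,G'\in K_v$ and $\|f(G)_i-f(G')_{i'}\|\ge\epsilon$ form a compact set. On this set, the distance between the two views in (6) is continuous and positive. Choose $\eta_v>0$ so that this distance always exceeds $2\eta_v$.

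The mixing $\mathsf M_v$ is Lipschitz on bounded sets. By (5), Lemma 6 applies to the families $X_m=\mathsf M_vY_v(\{\rho_v\le m\})$, with $\bar m=\max\rho_v$. After decreasing $\eta_v$ if necessary, it gives one map $\mathsf Q_c$ for each child $c$ of $v$. Define
$$Y_c=\mathsf Q_c\mathsf M_vY_v,\qquad \rho_c(G)=\#\{\text{scalar entries of }Y_c(G)\text{ outside }\eta_v\mathbb Z\},\qquad K_c=K_v\cap\{\rho_c\le\mu_c-1\}.$$
Vectors with at most $m$ entries outside $\eta_v\mathbb Z$ form a closed, locally finite union of affine subspaces of dimension at most $m$. So (5) holds for $c$, and $K_c$ is compact. Item 3 of Lemma 6 gives
$$\sum_{c\text{ child of }v}\rho_c(G)\le\rho_v(G)\qquad\text{for all }G\in\tilde K.\tag{7}$$
The map $\mathsf Q_c$ moves views by at most $\eta_v$. Hence, for $G,G'\in K_v$,
$$V_{r_v}(Y_c(G),i)=V_{r_v}(Y_c(G'),i')\ \Longrightarrow\ \|f(G)_i-f(G')_{i'}\|<\epsilon.\tag{8}$$

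If $c$ has height $h$, then $\dim Y_c(K_c)<wb^h$. Apply Lemma 5(i) to this family, with $q=b^h$ and $R=r_v=2b^{h+1}$. Together with (8), it gives (6) for $c$. The mixing $\mathsf M_c$ has length $2b^{h+1}+4b^h\le4b^{h+1}$.

If $c$ is a leaf, then $r_v=2$, and $Y_c(K_c)$ is finite because its entries are bounded and lie in $\eta_v\mathbb Z$. Lemma 5(ii) gives a mixing $\mathsf M_c$ of width 1 and length 3. Let $\zeta_c(G,i)$ be the label of $i$ in $\mathsf M_cY_c(G)$. It takes finitely many values for $G\in K_c$. Choose a representative $(G,i)$ for each value, and a continuous map $D_c$ into $\mathbb B$, defined on the whole label space, that sends this value to $f(G)_i$. By (8),
$$\|D_c(\zeta_c(G,i))-f(G)_i\|<\epsilon\qquad\text{for all }G\in K_c\text{ and all }i.\tag{9}$$

**Step 3: at most $N$ leaves fail.** Fix $G\in\tilde K$. Call a task $v$ other than the root *overloaded* if $\rho_v(G)\ge\mu_v$. A leaf $c$ has $G\notin K_c$ only if it lies in the subtree of an overloaded task.

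Let $\mathcal O$ be the set of overloaded tasks with no overloaded proper ancestor. No member of $\mathcal O$ descends from another, so repeated use of (7) gives
$$\sum_{v\in\mathcal O}\mu_v\le\sum_{v\in\mathcal O}\rho_v(G)\le N .$$
Thus (9) applies to $G$ for all but at most $N$ leaves. By Lemma 7, feeding the $J$ votes $D_c(\zeta_c(G,i))$ to $W$ yields $f(G)_i$ up to an error $\epsilon_0$.

**Step 4: implementation as a DSS.** Divide the latent state as follows.

| Content | Coordinates |
|---|---|
| a copy of $B_j$ | $d_B$ |
| the state of the vote | $d_U+1$ |
| one bank for the root | $w$ |
| three banks for each height | $3Lw$ |
| one coordinate for each of $w$ sibling leaves | $w$ |

A task computes the vectors $y_j^t$ of its mixing in a bank, and leaves the last one there. The first step of a mixing ignores the previous content of the bank.

By item 1 of Lemma 6, the label of $j$ in $Y_v(G)$ is a continuous function of $B_j$ and of the results at $j$ of the proper ancestors of $v$. The weight of $(j,l)$ in $Y_v(G)$ is a continuous function of the original $A_{jl}$ and of these quantities at $j$ and $l$. As long as the ancestors' results are stored, one step of (4) is therefore one DSS update. The block $\Phi_\to$ computes the terms $l\neq j$, the block $\Phi_\circ$ computes the term $l=j$, and $\Psi$ writes their sum to the bank. Different banks use different message coordinates, so they can work simultaneously.

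The first update copies $B_j$, and the next $\Delta+4s$ updates run the root. From now on, count time from the end of these updates. Put
$$\tau_h=4b^{h+1},\qquad S_h=\sum_{h<h'\le L-1}\tau_{h'} .$$
Number the tasks of height $h$ from left to right, starting at 0. Task number $a$ runs during the interval $(S_h+a\tau_h,\ S_h+(a+1)\tau_h]$, in bank $a\bmod3$ of its height. Its mixing fits in this interval.

The $w$ leaves of a task of height 0 run together during the three updates that follow its interval. A fourth update feeds their votes to $W$. Since $\tau_0\ge4$, successive groups of leaves do not overlap.

Consider task $a$ of height $h$. Its descendants of height $h'<h$ run within $(S_{h'}+a\tau_h,\ S_{h'}+(a+1)\tau_h]$. Since $S_{h'}\ge S_h+\tau_h$, they start after it has finished. All its descendants, including the leaves and their votes, finish by time
$$S_0+(a+1)\tau_h+4\ \le\ S_h+(a+1)\tau_h+(\tau_0+\dots+\tau_h)\ \le\ S_h+(a+3)\tau_h .$$
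This is before task $a+3$ overwrites the bank. Every result is therefore available whenever it is needed.

The last vote is cast by time $(p+2)\tau_{L-1}\le4bs+12b^L$. The total depth is at most
$$1+\Delta+4s+4bs+12b^L\le\Delta+7bs+12b^L .$$
The decoder reads the first $d_U$ coordinates of the state of the vote. All blocks are continuous, so Property 1 completes the proof. ∎

*Proof of Theorem 2.* (a) If $d>N$, Theorem 1 applies. Otherwise put $\nu=N/d\ge1$ and $m=\min(\Delta,\nu)\ge1$. Let $L$ be the least positive integer with $2^L\ge61Lm$. Then $L=O(\lambda)$, and minimality gives $2^L\le122L\nu$.

For $C$ large enough, the hypothesis on $d$ implies $d\ge2(d_B+d_U+1)$ and $d\ge10L$. Take $b=2$ and $w=\lfloor d/(10L)\rfloor\ge d/(20L)$. Then
$$(3L+2)w\le \frac d2,\qquad s\le\frac{3N}w+1\le61L\nu,\qquad \min(\Delta,s)\le61Lm\le2^L .$$
Theorem 4 applies, with depth $\Delta+14s+12\cdot2^L=\Delta+O(\lambda\nu)$.

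(b) If $N=0$, Theorem 1 applies. Otherwise take $w=1$, $s=2N+1$ and $b=\lceil s^{1/L}\rceil$. Then $2\le b\le2s^{1/L}$ and $b^L\ge s$. Theorem 4 applies, with depth at most $\Delta+14s^{1+1/L}+12\cdot2^Ls$. ∎

### B.4 Proof of Corollary 1

As observed in [1], invariance of $\ell$ makes $\sigma\star U^*(G)$ a minimizer for $\sigma\star G$. By uniqueness, $U^*$ is equivariant. It is continuous by assumption, so it belongs to $\mathcal C_{eq}(K)$, and Theorem 1 or Theorem 2 applies. ∎

### B.5 Proof of Theorem 3

We take $d_A=d_B=d_U=1$, since larger dimensions follow by padding with zeros. We build two sets of graphs, of different sizes, and let $K$ consist of all their relabellings. In both sets the external inputs identify the nodes, so the targets defined below extend continuously and equivariantly to $K$. Weights are symmetric, diagonal weights are zero, and links have weight 1 unless stated otherwise.

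**The bound $d(k-\Delta)\ge2N+1$.** Let $m=2N+3$, and let
$$X=\Big\{x\in[0,1]^m:\ \sum_ax_a=1,\ x\text{ has at most }N+1\text{ nonzero coordinates}\Big\}.$$
This is the $N$-skeleton of the $(2N+2)$-simplex, and $\dim X=N$. The van Kampen–Flores theorem [21, Theorem 5.1.1] states that every continuous map $X\to\mathbb R^{2N}$ takes the same value at two points with disjoint supports.

Take a path $u_1,\dots,u_{\Delta-1}$. Attach leaves $p_1,\dots,p_m$ to $u_1$, and leaves $q_1,\dots,q_m$ to $u_{\Delta-1}$. This tree has diameter $\Delta$. Give the nodes distinct even integers as external inputs, and obtain $G_x$ by adding $x_a$ to the input of $p_a$ for each $a$. The graphs $G_x$, $x\in X$, form a compact set of dimension $N$ with 1-separated inputs. Put
$$f(G_x)_{q_a}=\min\big(1,(N+1)x_a\big),$$
and $f=0$ at the other nodes.

Among the nodes $u_2,\dots,u_{\Delta-1},q_1,\dots,q_m$, consider one at distance $e$ from $u_1$. By induction on $t$, its state at time $t$ depends on $x$ only through the states of $u_1$ up to time $t-e$. Moreover, $H^1_{u_1}$ does not depend on $x$, because $H^0=0$. The outputs at $q_1,\dots,q_m$ are therefore functions of
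$$\big(H^2_{u_1},\dots,H^{k-\Delta+1}_{u_1}\big).$$
This vector depends continuously on $x$ and has $d\max(k-\Delta,0)$ coordinates.

If $d(k-\Delta)\le2N$, two points $x,x'$ with disjoint supports give the same vector. Some index $a$ has $x_a\ge1/(N+1)$, and then $x'_a=0$. At $q_a$, the two targets are 1 and 0 while the two outputs are equal. The error is at least $1/2$.

**The bound $k\ge\Delta+2$.** Take a path $v_0,\dots,v_{\Delta-1}$, and join $v_{\Delta-1}$ to every node of a clique $\{c_1,c_2,c_3,c_4\}$. This graph has diameter $\Delta$. Fix distinct integers as external inputs.

In $G$, give weight 2 to the links $c_1c_2$ and $c_3c_4$. In $G'$, give weight 2 to $c_1c_3$ and $c_2c_4$ instead. An isomorphism would have to preserve the external inputs, so $G$ and $G'$ are not isomorphic. Put $f=0$ at all nodes of $G$, and $f=1$ at all nodes of $G'$.

Each node has the same multiset of incident weights in both graphs, so all states coincide at time 1. By induction, a node at distance $e$ from the clique has the same state in both graphs up to time $e+1$. If $k\le\Delta+1$, the outputs at $v_0$ are equal, and the error is again at least $1/2$. ∎
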